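# Sharp rates for the convergence of imprecision in the robust Bayesian Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian estimation of the Plackett–Luce model returns an interval for each of the $p$ strength parameters, computed by $t$ EM iterations under a set of Gamma priors. These intervals are known to shrink as data accumulate, provided that $t$ is fixed and the estimates stay bounded. We remove the boundedness assumption and let $t$ grow, keeping $p$ and the set of priors fixed. If every object wins at least $W\ge1$ choices, the widths are $O(t^{p-1}/W)$. This order is attained for $p\ge3$ and $t^{p-1}\le W$. Since the intervals need not shrink when the algorithm is run to convergence, we also study normalised strengths. Suppose that any two objects meet in a fixed fraction of the $n$ races, that each object wins at least one choice, and that the prior shapes are at least one. The normalised imprecision is then $O(\log n/n)$, uniformly in $t$ and in the outcomes. For $p\ge5$, the logarithm cannot be removed in general.

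**Keywords:** preference learning, Plackett–Luce model, robust Bayesian analysis, imprecise probability, EM algorithm.

## 1 Introduction

Rankings are a common form of data in sports, in recommendation and in the comparison of algorithms. The Plackett–Luce (PL) model [9, 10] describes them with one strength parameter per object. Hunter [8] gave an iterative method for its maximum likelihood estimate, and Caron and Doucet [4] extended it to maximum a posteriori (MAP) estimation under Gamma priors.

When data are scarce, a set of estimates may be more honest than a single one. Adam *et al.* [1] obtain such sets from the likelihood, and Basu, Destercke and Quost [3] from a set of priors. The main theorem of [3] states that the resulting intervals shrink to points as the sample grows. It assumes bounded estimates, gives no rate, and holds for each fixed number $t$ of iterations. In practice, however, $t$ depends on the data.

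Other works study the iteration itself. Vojnović *et al.* [12] bound its convergence time, and Qu *et al.* [11] identify it, without the prior, with Sinkhorn's algorithm. For a fixed asymptotically scalable matrix, Wang [13, 14] proves that the marginal error of that algorithm is $O(\log t/t)$, and then $O(1/t)$. These results concern a single run, whereas imprecision compares runs under different priors. The closest comparison result is due to Deligiannidis *et al.* [5], who prove stability of the Sinkhorn iterates uniformly in $t$. They require a strictly positive kernel, which here would mean that every choice is made among all the objects.

In this paper, we determine how imprecision depends on both the data and $t$. The number $p$ of objects and the set of priors are fixed, and every object wins at least one choice. We assume no statistical model for the outcomes.

- If every object wins at least $W$ choices and enters at least $N$ races, the imprecision is $O(\min\{t^{p-1}/W,\ t^{p(p-1)}/N\})$. The first bound is attained for $p\ge3$ and $t^{p-1}\le W$.
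- Suppose that every object enters a fixed fraction of the $n$ races, and that the prior shapes are at least one. If the estimates are bounded, as in [3], and no prior interval is a point, the imprecision has exact order $t/n$ for $t\le n$.
- If any two objects meet in a fixed fraction of the races and the shapes are at least one, the imprecision of the normalised strengths is $O(\log n/n)$ for all $t$ at once. This is attained for $p\ge5$ and a fraction $1/7$.

Section 2 presents the model, Section 3 proves the bounds, and Section 4 gives the examples that attain them. Section 5 concludes.

## 2 The robust PL model

### 2.1 The Plackett–Luce model

We observe $n$ races among $p\ge2$ objects. Each race has at least two entrants, and reports their full order or only its first positions. We read it as a sequence of choices: the winner is chosen among all entrants, the runner-up among those remaining, and so on. Choices from a single object are dropped.

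Sums over $S$ run over the resulting list $\mathcal S$ of choice sets, with repetitions. For a vector $y$, we write $y(U)=\sum_{k\in U}y_k$. If object $k$ wins $w_k$ choices, the likelihood is $\prod_k\lambda_k^{w_k}/\prod_S\lambda(S)$.

Let $n_k\ge w_k$ be the number of races entered by $k$. Then $k$ belongs to between $n_k$ and $(p-1)n_k$ choice sets. As in [3], we assume throughout that $w_k\ge1$ for all $k$. We set $W=\min_kw_k$ and $N=\min_kn_k$.

### 2.2 Imprecise MAP estimation

The strengths have independent Gamma priors with rates $b_k>0$ and shapes $a_k\in[\underline a_k,\overline a_k]\subset(0,\infty)$. Put $\delta_k=\overline a_k-\underline a_k$ and $c_k=a_k+w_k-1$. The EM iteration of [3, 4] is

$$
\lambda^{(t+1)}=T(\lambda^{(t)}),\qquad T(\lambda)_k=\frac{c_k}{D_k(\lambda)},\qquad D_k(\lambda)=b_k+\sum_{S\ni k}\frac1{\lambda(S)},
$$

with $\lambda^{(0)}=(1/p,\dots,1/p)$. The map $T$ is increasing in $\lambda$ and in $a$. The extreme estimates $\underline\lambda^{(t)}$ and $\overline\lambda^{(t)}$ are therefore obtained at $\underline a$ and $\overline a$.

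The *imprecision* is $\Delta^{(t)}=\overline\lambda^{(t)}-\underline\lambda^{(t)}$. With $\Lambda^{(t)}=\sum_k\lambda_k^{(t)}$ and $\pi^{(t)}=\lambda^{(t)}/\Lambda^{(t)}$, the *normalised imprecision* is

$$
\Delta_\pi^{(t)}=\sup_{a,a'}\|\pi^{(t)}(a)-\pi^{(t)}(a')\|_1 .
$$

The letter $C$ denotes positive constants that depend only on $p,b,\underline a,\overline a$ and, from Section 3.2 on, on a parameter $\gamma$. The symbols $O$ and $\asymp$ follow the same convention. Unless stated otherwise, $a$ is any point of the prior box. Directly from the definitions,

$$
c_k\asymp w_k,\qquad \lambda_k^{(1)}\asymp w_k/n_k,\qquad \lambda_k^{(t+1)}/c_k\le\Lambda^{(t)}/n_k. \tag{1}
$$

We have $T(\beta\lambda)\le\beta T(\lambda)$ for $\beta\ge1$, and the reverse inequality for $\beta\le1$. Hence $T$ is non-expansive for the distance $\|\log\lambda-\log\lambda'\|_\infty$, and the step size $\nu_t=\|\log\lambda^{(t+1)}-\log\lambda^{(t)}\|_\infty$ is non-increasing. We also use

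$$
F_k(\lambda)=\sum_{S\ni k}\frac{\lambda_k}{\lambda(S)},\qquad G_k(\lambda)=b_k\lambda_k+F_k(\lambda),
$$

so that $T(\lambda)_k/\lambda_k=c_k/G_k(\lambda)$.

Finally, fix an object $l$ with basis vector $\mathbf 1_l$, and let $x^{(t)}=\partial\log\lambda^{(t)}/\partial a_l$. Then $x^{(0)}=0$ and

$$
x^{(t+1)}=\frac{\mathbf 1_l}{c_l}+P(\lambda^{(t)})x^{(t)},\qquad P_{kj}(\lambda)=\frac1{D_k(\lambda)}\sum_{S\ni k,j}\frac{\lambda_j}{\lambda(S)^2}. \tag{2}
$$

The matrix $P$ is non-negative, its row sums are $1-b_k/D_k$, and $P_{kj}\le\lambda_j/\lambda_k$. In particular, $0\le x_k^{(t)}\le t/c_l$.

## 3 Convergence of imprecision

### 3.1 Arbitrary data

We first replace the boundedness assumption by a growth bound. It is related to the diameter bounds of matrix scaling [2], but we need the exact exponent, uniformly in the counts.

We use the following observation twice. Let $d$ be a positive vector such that $\epsilon\min_{k\in U}d_k\le d(U^c)$ for every non-empty $U\subseteq U_0$. Then $U_0^c\ne\emptyset$, and removing the elements of $U_0$ in increasing order of $d_k$ gives

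$$
\textstyle\sum_kd_k\le(1+1/\epsilon)^{|U_0|}\,d(U_0^c). \tag{3}
$$

**Lemma 1 (Upper barrier).** *For every $t\ge1$, there is a vector $v$ with $T(v)\le(1+1/t)v$ and $\lambda^{(1)}\le v\le Ct^{p-2}\lambda^{(1)}$. Consequently, $\lambda^{(s)}\le Ct^{p-2}\lambda^{(1)}$ for $1\le s\le t+1$.*

*Proof.* Let $\epsilon=1/(t+2\max_kb_k)$. Iterate $v\mapsto\max\{\lambda^{(1)},T(v)/(1+\epsilon)\}$ from $\lambda^{(1)}$. The sequence increases and is bounded, since $T_k\le c_k/b_k$. Its limit $v$ satisfies $T(v)\le(1+\epsilon)v$. For each $k$, either $v_k=\lambda_k^{(1)}$ or

$$
(1+\epsilon)G_k(v)=c_k. \tag{4}
$$

Choose a constant $B\ge4$ exceeding all $\lambda_k^{(1)}$ and $\sum_j\overline a_j/\min_jb_j$. Let $U_0=\{k:v_k>B\}$. For $k\in U_0$, Eq. (4) holds and $b_kv_k>a_k$, so $(1+\epsilon)F_k(v)<w_k$. For non-empty $U\subseteq U_0$, we get

$$
(1+\epsilon)\sum_S\frac{v(S\cap U)}{v(S)}<w(U)\le\#\{S:S\cap U\ne\emptyset\}.
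$$

Some $S$ meeting $U$ thus has $\epsilon v(S\cap U)<v(S\setminus U)$. Hence (3) applies to $v$.

We claim that $|U_0|\le p-2$. Otherwise, $U_0^c$ is a single object $j$. If (4) holds for $j$, summing (4) over all objects gives

$$
(1+\epsilon)\Big(|\mathcal S|+\sum_kb_kv_k\Big)=|\mathcal S|+\sum_k(a_k-1).
$$

This contradicts $U_0\ne\emptyset$. So $v_j=\lambda_j^{(1)}$, and therefore $D_j(\lambda^{(0)})\le(1+\epsilon)D_j(v)$. Each of the $q\ge1$ sets containing $j$ meets $U_0$, whence $b_j+q\le(1+\epsilon)(b_j+q/4)$. This forces $\epsilon b_j\ge1/2$, which is false.

By (3), $v\le Ct^{p-2}\lambda^{(0)}$. Applying $T$ and using the fixed point equation for $v$ gives $v\le Ct^{p-2}\lambda^{(1)}$. Finally, $\lambda^{(s)}\le(1+1/t)^{s-1}v$ by induction. ∎

**Theorem 1 (Imprecision for arbitrary data).** *For every dataset with $W\ge1$ and every $t\ge1$,*

$$
\|\Delta^{(t)}\|_1\le C\min\Big\{\frac{t^{p-1}}W,\ \frac{t^{p(p-1)}}N\Big\}.
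$$

*Proof.* It suffices to bound $\partial\lambda_k^{(t)}/\partial a_l=\lambda_k^{(t)}x_k^{(t)}$ on the prior box. By Lemma 1 and (1), there is $M=Ct^{p-2}\ge1$ with $\lambda^{(s)}\le M\lambda^{(0)}$ for $s\le t$. Since $x_k^{(t)}\le t/c_l$, the first bound follows.

For the second, applying $T^s$ to $\lambda^{(s'-s)}\le M\lambda^{(0)}$ gives

$$
\lambda^{(s')}\le M\lambda^{(s)}\qquad(0\le s\le s'\le t). \tag{5}
$$

Consider a killed Markov chain running backwards in time. It starts at $X_t=k$ and moves from $X_{s+1}$ to $X_s$ according to $P(\lambda^{(s)})$. By (2), $c_lx_k^{(t)}$ is its expected number of visits to $l$ at times $t,\dots,1$. This is at most $t$ times the probability of a visit.

If a visit occurs, erase the loops of the path. We obtain distinct objects $k=k_0,\dots,k_q=l$ and times $t=s_0>\dots>s_q\ge1$ with $X_{s_i+1}=k_{i-1}$ and $X_{s_i}=k_i$ for $i\ge1$. For given objects and times, the probability of these transitions, multiplied by $\lambda_k^{(t)}/c_l$, is at most

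$$
\frac{\lambda_k^{(t)}}{c_l}\prod_{i=1}^q\frac{\lambda_{k_i}^{(s_i)}}{\lambda_{k_{i-1}}^{(s_i)}}
=\frac{\lambda_l^{(s_q)}}{c_l}\prod_{i=1}^q\frac{\lambda_{k_{i-1}}^{(s_{i-1})}}{\lambda_{k_{i-1}}^{(s_i)}}\le\frac{M^{q+1}}N,
$$

by (1) and (5). There are at most $(pt)^q$ choices for each $q\le p-1$. Therefore $\lambda_k^{(t)}x_k^{(t)}\le C(tM)^p/N$. ∎

For fixed $t$, this gives the theorem of [3] with rate $1/N$ and without boundedness. The condition $N\to\infty$, implicit in [3], is necessary when all $\delta_k>0$. Indeed, $\Delta_k^{(t)}\ge\delta_k/D_k(\underline\lambda^{(t-1)})$, and $D_k(\lambda)\le b_k+pn_k/\lambda_k$ shows by induction that this denominator is bounded when $n_k$ and $t$ are.

### 3.2 Balanced designs

To obtain bounds that hold uniformly in $t$, we ask that all objects be observed comparably often.

**Assumption 1 (Balance).** *For some fixed $\gamma>0$, we have $N\ge\gamma n$, and each object satisfies $\underline a_k\ge1$ or $w_k\ge\gamma n$.*

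When the shapes are at least one, this does not restrict the outcomes. For instance, a group of objects may never lose to the others, so that no maximum likelihood estimate exists. Assumption 1 is in force for the rest of this section.

**Lemma 2 (Lower barrier).** *For $1\le t\le n$, there are $\rho_0=1+C/t$ and a vector $u$ with $T(u)\ge u/\rho_0$ and $\lambda^{(1)}/(Ct^{p-1})\le u\le\lambda^{(1)}$. Moreover, $\Lambda^{(t)}\ge1/C$.*

*Proof.* Let $\epsilon=1/t$, and minimise

$$
\sum_S\log y(S)-(1+\epsilon)\sum_kw_k\log y_k\qquad\text{over }0<y\le w.
$$

The objective is at least $-\epsilon\sum_kw_k\log y_k$, so a minimiser exists. It satisfies $F_k(y)\le(1+\epsilon)w_k$, with equality on $U_0=\{k:y_k<w_k\}$.

Put $d_k=w_k/y_k\ge1$. For non-empty $U\subseteq U_0$, splitting the choices according to their winner gives

$$
(1+\epsilon)w(U)=\sum_S\frac{y(S\cap U)}{y(S)}\le w(U)+y(U)\,d(U^c).
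$$

Thus $\epsilon\min_Ud\le d(U^c)$, and (3) yields $d_k\le Ct^{p-1}$.

Let $u$ be any multiple of $y$ with $\sum_ku_k\le C$. Then $F(u)=F(y)$ and $b_ku_k\le CF_k(u)/n$. Assumption 1 also gives $w_k\le(1+C/n)c_k$. Hence $G(u)\le\rho_0c$, that is, $T(u)\ge u/\rho_0$.

By (1), the multiple $u=y/(Cn)$ has the required bounds for a suitable $C$. The multiple with largest coordinate $1/p$ gives $\lambda^{(t)}\ge\rho_0^{-t}u$, and so $\Lambda^{(t)}\ge1/C$. ∎

We may assume that $\rho_0\ge1+1/t$. The two barriers then give

$$
\frac{\lambda^{(1)}}{Ct^{p-1}}\le\rho_0^{-t}u\le\lambda^{(s)}\le\rho_0^tv\le Ct^{p-2}\lambda^{(1)}\qquad(1\le s\le t+1). \tag{6}
$$

Taking $t=1$ shows that $\nu_s\le C$ for all $s\ge1$.

The next lemma controls the relative step of every object, however rarely it wins. Its final recursion follows Dvurechensky *et al.* [6], as does [13]. The monotonicity in Step 2 is a version of a known property of proportional fitting [7]. We apply these ideas to a one-sided optimality gap, one object at a time.

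**Lemma 3 (Step size).** *For $1\le t\le n$, we have $\nu_t\le C\log(1+t)/t$.*

*Proof.* We may assume that $t$ exceeds a large constant. Put $L=\log(1+t)$. We treat increases ($\sigma=1$) and decreases ($\sigma=-1$) together. Write $\mu\succeq\lambda$ if $\sigma(\mu-\lambda)\ge0$, and let $\vee,\wedge$ be the join and meet for this order.

For $\log\rho_0\le\alpha\le1$, set $\rho=e^{\sigma\alpha}$, $c'=c/\rho$ and

$$
\Phi(\lambda)=\sum_kb_k\lambda_k+\sum_S\log\lambda(S)-\sum_kc'_k\log\lambda_k .
$$

As a function of $\log\lambda$, $\Phi$ is convex with gradient $G-c'$. Its mixed second derivatives are non-positive, so $\Phi(\lambda\vee\mu)+\Phi(\lambda\wedge\mu)\le\Phi(\lambda)+\Phi(\mu)$. Define

$$
\Gamma(\lambda)=\sup_{\mu\succeq\lambda}\,[\Phi(\lambda)-\Phi(\mu)],\qquad E_{s,k}=\big[\sigma\big(c'_k-G_k(\lambda^{(s)})\big)\big]_+ ,
$$

and let $\Gamma_s=\Gamma(\lambda^{(s)})\ge0$ and $E_s=\sum_kE_{s,k}$. In Steps 1–3, we write $\lambda=\lambda^{(s)}$ with $s\ge1$, and $\lambda^+=\lambda^{(s+1)}/\rho$. Thus $c'_k=\lambda_k^+D_k(\lambda)$.

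**Step 1: $\Gamma_s\le CLE_s$ for $s\le t$.** Let $\hat\lambda=\rho_0^tv$ if $\sigma=1$, and $\hat\lambda=\rho_0^{-t}u$ otherwise. Then $\hat\lambda\succeq\lambda$ and $\sigma(G(\hat\lambda)-c')\ge0$. For $\mu\succeq\lambda$, convexity gives $\Phi(\mu\vee\hat\lambda)\ge\Phi(\hat\lambda)$, so $\Phi(\mu\wedge\hat\lambda)\le\Phi(\mu)$. By convexity again and (6),

$$
\Phi(\lambda)-\Phi(\mu)\le\sum_k(c'_k-G_k(\lambda))\log\frac{(\mu\wedge\hat\lambda)_k}{\lambda_k}\le CLE_s .
$$

**Step 2: $E_{s+1}\le E_s$.** We have

$$
c'_k-G_k(\lambda^{(s+1)})=(1-\rho)b_k\lambda_k^++\lambda_k^+\sum_{S\ni k}\Big(\frac1{\lambda(S)}-\frac1{\lambda^+(S)}\Big).
$$

Since $\sigma(1-\rho)\le0$, it follows that

$$
E_{s+1}\le\sum_S\frac{[\sigma(\lambda^+(S)-\lambda(S))]_+}{\lambda(S)}\le\sum_kD_k(\lambda)[\sigma(\lambda_k^+-\lambda_k)]_+=E_s .
$$

**Step 3: $\Gamma_{s+1}\le\Gamma_s-C^{-1}\sum_kE_{s,k}^2/c_k$.** Let $\mu\succeq\lambda^+$. Multiplying both vectors by $\rho$ changes $\Phi(\lambda^+)-\Phi(\mu)$ by $(\rho-1)\sum_kb_k(\lambda_k^+-\mu_k)\le0$. Hence $\Gamma_{s+1}\le\Gamma(\lambda^+)$.

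Put $\mu^*=\lambda\vee\mu$ and $\psi=\lambda\wedge\mu$. The number $\mu(S)$ lies between $\lambda^+(S)$ and $\mu^*(S)$, so

$$
\frac{\lambda^+(S)\mu^*(S)}{\mu(S)}\le\lambda^+(S)+\mu^*(S)-\mu(S)=\lambda(S)+\lambda^+(S)-\psi(S).
$$

Divide by $\lambda(S)$, use $\log z\le z-1$, and sum over $S$. With $\omega(z)=z-1-\log z\ge0$, we obtain

$$
\begin{aligned}
\Phi(\lambda^+)+\Phi(\mu^*)-\Phi(\lambda)-\Phi(\mu)
&\le\sum_k\Big[D_k(\lambda)(\lambda_k^+-\psi_k)-c'_k\log\frac{\lambda_k^+}{\psi_k}\Big]\\
&=-\sum_kc'_k\,\omega(\psi_k/\lambda_k^+).
\end{aligned}
$$

If $E_{s,k}>0$, then $\psi_k=\lambda_k$ and $\psi_k/\lambda_k^+=G_k(\lambda)/c'_k\le C$. On this range, $\omega(z)\ge(z-1)^2/C$. Since $\Phi(\lambda)-\Phi(\mu^*)\le\Gamma_s$, taking the supremum over $\mu$ proves the claim.

**Step 4: induction on the objects.** Order them so that $c_1\ge\dots\ge c_p$. Let $\tau=\lfloor(t-1)/(2p)\rfloor$, $s_j=1+2j\tau\le t$ and $\alpha_0=\log\rho_0$. We construct $\alpha_0\le\dots\le\alpha_p\le CL/t$ such that

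$$
\sigma\log\big(\lambda_k^{(s+1)}/\lambda_k^{(s)}\big)\le\alpha_j\qquad(k\le j,\ s\ge s_j).
$$

Given $\alpha_{j-1}$, apply Steps 1–3 with $\alpha=\alpha_{j-1}$. For $s\ge s_{j-1}$, only objects $k\ge j$ contribute to $E_s$. Therefore

$$
\Gamma_{s+1}\le\Gamma_s-E_s^2/(Cc_j). \tag{7}
$$

By Step 1, as long as $s\le t$ and $\Gamma_s$ stays positive, $1/\Gamma_s$ increases by at least $1/(Cc_jL^2)$ at each step. Thus $\Gamma_{s_{j-1}+\tau}\le Cc_jL^2/\tau$. Summing (7) over the next $\tau$ steps and using Step 2 gives $E_s\le Cc_jL/t$ for all $s\ge s_j$.

In particular, $\sigma(1/\rho-\lambda_j^{(s)}/\lambda_j^{(s+1)})\le CL/t$, so we can take $\alpha_j=\alpha_{j-1}+CL/t$. The case $j=p$, for both signs, proves the lemma. ∎

Small steps mean that the matrix in (2) varies slowly. We use this to control the influence of the prior.

**Lemma 4 (Sensitivity).** *For $1\le t\le n$ and every object $l$,*

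$$
m_t:=\sum_kc_kx_k^{(t)}\le Ct,\qquad\Big\|\frac{\partial G(\lambda^{(t)})}{\partial a_l}\Big\|_1\le C\log(1+t).
$$

*Proof.* Let $\mathbf G=\operatorname{diag}G(\lambda)$ and $h_{kj}=\sum_{S\ni k,j}\lambda_k\lambda_j/\lambda(S)^2$. The matrix $h$ is positive semi-definite, and $P=\mathbf G^{-1}h$. The Jacobian of $G$ with respect to $\log\lambda$ is $H=\mathbf G(I-P)=(I-P^\top)\mathbf G$, that is,

$$
(Hx)_k=b_k\lambda_kx_k+\sum_jh_{kj}(x_k-x_j).
$$

**Step 1: two matrix estimates.** Let $x\ge0$, and sum the last display over an upper level set of $x$. Internal terms cancel and all the others are non-negative. So every term $b_k\lambda_kx_k$ and $h_{kj}|x_k-x_j|$ is at most $\|Hx\|_1$. If $\|\log\lambda'-\log\lambda\|_\infty\le\eta\le C$, the coefficients change by factors $1+O(\eta)$, and hence

$$
\|(H(\lambda')-H(\lambda))x\|_1\le C\eta\|H(\lambda)x\|_1. \tag{8}
$$

Next, $P$ is diagonalisable with eigenvalues in $[0,1)$. For $i\ge1$, each entry of $P^i-P^{i+1}$ is a linear combination of at most $p$ real exponentials in $i$. By Rolle's theorem, it changes sign at most $p-1$ times. Each entry of $P^i$ lies in $[0,1]$, and so has total variation at most $p+1$ over $i\ge0$. In the $\ell_1$ operator norm,

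$$
\sum_{i\ge0}\|(I-P^\top)(P^\top)^i\|\le K:=p^2(p+1). \tag{9}
$$

**Step 2: one iteration.** Let $z^{(t)}=H(\lambda^{(t)})x^{(t)}=\partial G(\lambda^{(t)})/\partial a_l$ and $Z_t=1+\|z^{(t)}-\mathbf 1_l\|_1$. Then $\|z^{(t)}\|_1\le Z_t\le2+\|z^{(t)}\|_1$, $m_1=1$ and $Z_1\le C$. With all matrices evaluated at $\lambda^{(t)}$, Eq. (2) gives

$$
x^{(t+1)}=x^{(t)}+\mathbf 1_l/c_l-\mathbf G^{-1}z^{(t)}, \tag{10}
$$

$$
Hx^{(t+1)}-\mathbf 1_l=P^\top(z^{(t)}-\mathbf 1_l)+(G_l/c_l-1)(I-P^\top)\mathbf 1_l .
$$

We have $c_k/G_k=1+O(\nu_t)$ and $\sum_kz_k^{(t)}=\sum_kb_k\lambda_k^{(t)}x_k^{(t)}\ge0$. Moreover, $P^\top$ is an $\ell_1$ contraction. These facts and (8) yield

$$
m_{t+1}\le m_t+1+C\nu_tZ_t,\qquad Z_{t+1}\le(1+C\nu_t)Z_t. \tag{11}
$$

**Step 3: a window of iterations.** Let $s,\tau\ge1$ satisfy $\tau\nu_s\le\kappa$, where $\kappa\le1$ is a constant chosen below. Freeze $\mathbf G,H,P$ at $\lambda^{(s)}$, and put $\xi^{(i)}=\mathbf Gx^{(i)}$. For $s\le i\le s+\tau$, we have $\|\log\lambda^{(i)}-\log\lambda^{(s)}\|_\infty\le\kappa$. By (8) and (10),

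$$
\xi^{(i+1)}=P^\top\xi^{(i)}+f^{(i)},\qquad\|f^{(i)}\|_1\le C+C\kappa\|Hx^{(i)}\|_1,
$$

with $C$ independent of $\kappa$. Solve this recursion and use $Hx^{(i)}=(I-P^\top)\xi^{(i)}$. By (9),

$$
\sum_{i=s}^{s+\tau}\|Hx^{(i)}\|_1\le CK\Big(m_s+\tau+\kappa\sum_{i=s}^{s+\tau}\|Hx^{(i)}\|_1\Big).
$$

Choose $\kappa$ with $CK\kappa\le1/2$. The sum is then at most $C(m_s+\tau)$. By (8), some $i$ in the window has $Z_i\le C(1+m_s/\tau)$. By (11), the same bound holds for $Z_{s+\tau}$, with a larger constant.

**Step 4: closing the estimate.** Let $m_t^*=\max_{s\le t}m_s$. For large $t\le n$, Lemma 3 allows a window with $s+\tau=t$, $s\ge t/2$ and $\tau\asymp t/\log(1+t)$. Hence

$$
Z_t\le C\big(1+m_t^*\log(1+t)/t\big). \tag{12}
$$

For bounded $t$, this follows directly from (11). Substituting (12) in (11) gives

$$
m^*_{t+1}\le\big(1+C\log^2(1+t)/t^2\big)m_t^*+C.
$$

The product of these factors converges, so $m_t^*\le Ct$. Eq. (12) then gives the second claim. ∎

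**Theorem 2 (Imprecision for balanced designs).** *Suppose that $W\ge1$ and that Assumption 1 holds. Write $\overline\Lambda^{(t)}=\sum_k\overline\lambda_k^{(t)}$.*

*(a) For all $t\ge1$, we have $\|\Delta^{(t)}\|_1\le C\,\overline\Lambda^{(t-1)}t/n$. If moreover all $\delta_k>0$, $t\le n$, and $\overline\Lambda^{(s)}\le M$ for all $s<t$, then $\|\Delta^{(t)}\|_1\asymp t/n$, with constants that also depend on $M$.*

*(b) If any two objects enter at least $\gamma n$ races together, then*

$$
\sup_{t\ge1}\Delta_\pi^{(t)}\le C\,\frac{\log(1+n)}n .
$$

*Proof.* **For (a).** If $t\le n$, then (1) and Lemma 4 give

$$
\frac{\partial\Lambda^{(t)}}{\partial a_l}=\sum_k\lambda_k^{(t)}x_k^{(t)}\le\frac{\Lambda^{(t-1)}m_t}N\le\frac{Ct\Lambda^{(t-1)}}n, \tag{13}
$$

which we integrate from $\underline a$ to $\overline a$. If $t>n$, we use $\|\Delta^{(t)}\|_1\le\overline\Lambda^{(t)}\le C\overline\Lambda^{(t-1)}$.

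For the lower bound, let $\chi_s=\min_k\sum_l\partial\log\lambda_k^{(s)}/\partial a_l$. For $s<t$, the row sums in (2) are at least $(1+CM/n)^{-1}$, so

$$
\chi_{s+1}\ge1/(Cn)+(1+CM/n)^{-1}\chi_s .
$$

Thus $\chi_t\ge e^{-CM}t/(Cn)$. Since $\Lambda^{(t)}\ge1/C$, it remains to integrate from $\underline a$ in the direction $(1,\dots,1)$ over a length $\min_k\delta_k$.

**For (b).** Let $\lambda=\lambda^{(t)}(\underline a)\le\lambda'=\lambda^{(t)}(a)$, with normalisations $\pi,\pi'$. Put $U=\{k:\pi'_k>\pi_k\}$. Then

$$
\sum_{k\in U}\big(F_k(\lambda')-F_k(\lambda)\big)=\sum_S\ \sum_{k\in S\cap U,\ j\in S\setminus U}\frac{\pi'_k\pi_j-\pi_k\pi'_j}{\pi'(S)\pi(S)}.
$$

The numerators are non-negative, the denominators are at most one, and each pair occurs at least $\gamma n$ times. The sum is therefore at least $\gamma n(\pi'(U)-\pi(U))$. Since $b_k\lambda'_k\ge b_k\lambda_k$, we obtain

$$
\frac{\gamma n}2\|\pi'-\pi\|_1\le\|G(\lambda')-G(\lambda)\|_1 .
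$$

For $t\le n$, Lemma 4 bounds the right-hand side by $C\log(1+n)$. For $t>n$, Lemma 3 gives $\|G(\lambda^{(t)})-c\|_1\le Cn\nu_n\le C\log(1+n)$ under each prior. The two vectors $c$ differ by $a-\underline a$, so the same bound holds. The triangle inequality concludes the proof. ∎

## 4 Illustration

We now show that these rates cannot be improved. Throughout this section, at least one $\delta_k$ is positive, and we label the objects as convenient.

### 4.1 Raw strengths

Some dependence on $t$ is unavoidable, because the prior alone determines the scale of the MAP estimate [4, 12]. If all $\underline a_k>1$, the negative log-posterior is strictly convex and coercive in $\log\lambda$, so the EM iteration converges to its minimiser. Summing the equations $G_k(\lambda)=c_k$ gives $\sum_kb_k\lambda_k=\sum_k(a_k-1)$. Hence

$$
\lim_{t\to\infty}\sum_kb_k\Delta_k^{(t)}=\sum_k\delta_k
$$

for every sample size. In the worst case, the imprecision stops being small much earlier.

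**Proposition 1.** *Let $p\ge3$, and let $t,W$ be positive integers with $t^{p-1}\le W$. There is a dataset of paired comparisons with $\min_kw_k=W$ and $\|\Delta^{(t)}\|_1\ge t^{p-1}/(CW)$.*

*Proof.* Let $\delta_p>0$, and let $R$ be a large integer. Objects 1 and 2 beat each other $WR^{p-2}$ times each. For $3\le k\le p$, object $k$ beats object $k-1$ exactly $WR^{p-k}$ times.

As $R\to\infty$, the first $t$ iterates converge to those of the recursion

$$
\lambda_1=\lambda_2=\frac1p,\qquad\lambda_k\leftarrow\lambda_k+\lambda_{k-1}\quad(3\le k<p),\qquad\lambda_p\leftarrow\frac{c_p\beta}{W+b_p\beta},
$$

where $\beta=\lambda_p+\lambda_{p-1}$. In this limit, $\lambda_{p-1}^{(s)}=\frac1p\sum_{i\le p-3}\binom si$. Lemma 1 gives $\beta\le Ct^{p-2}\le CW/t$, and we have $W/c_p\le1+C/t$.

Write $y_s=\lambda_p^{(s)}$ and $\dot y_s=\partial y_s/\partial a_p$. For $s<t$, it follows that

$$
y_{s+1}\ge\frac{y_s+\lambda_{p-1}^{(s)}}{1+C/t},\qquad\dot y_{s+1}\ge\frac{y_{s+1}}{c_p}+\frac{\dot y_s}{1+C/t}.
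$$

The first inequality gives $y_s\ge s^{p-2}/C$, and the second then gives $\dot y_t\ge t^{p-1}/(CW)$. Integrate over $a_p$ and take $R$ large enough. ∎

For $p\ge3$, the imprecision of the first $t$ iterates therefore vanishes uniformly over datasets, as $W\to\infty$, if and only if $t=o(W^{1/(p-1)})$. The example also shows that the estimates have no bound independent of the data and of $t$.

### 4.2 Normalised strengths

One might expect the rate $1/n$ in Theorem 2(b). In the next example, one object climbs slowly for a long time, and the effect of its prior accumulates during the climb.

**Proposition 2.** *Let $p\ge5$ and $\underline a_k\ge1$ for all $k$. For infinitely many $n$, some dataset satisfies the hypotheses of Theorem 2(b) with $\gamma=1/7$ and has $\sup_t\Delta_\pi^{(t)}\ge\log n/(Cn)$.*

*Proof.* Let $\delta_4>0$. For a large integer $t$, put $r=t^{2p}$, and define $\eta\asymp\log t/t$ by $(1+\eta)^t=\sqrt t\log t$. The data are as follows.

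- Object 1 beats object 5 in $4r^2$ duels, 2 beats 1 in $r^2$ duels, and 4 beats 5 in $r$ duels.
- In $r^2$ further races, all objects enter and only the winner is reported. Each of $5,\dots,p$ wins once, 4 wins $\lfloor\eta r\rfloor$ times, and 3 wins the rest.

Here $n=6r^2+r$, so the hypotheses hold. By (1), $\lambda_k^{(1)}$ has order $1$ for $k\le3$, order $1/r$ for $k=4$, and order $1/r^2$ for $k\ge5$. By (6), each of these groups is smaller than the previous one by a factor $O(t^{-3})$ at all times $1\le s\le t$.

Up to factors $1+O(t^{-3})$, and with $\Lambda=\lambda_1+\lambda_2+\lambda_3$, the updates are therefore

$$
\lambda_1\leftarrow\frac4{\frac4{\lambda_1}+\frac1{\lambda_1+\lambda_2}+\frac1\Lambda},\qquad
\lambda_2\leftarrow\frac1{\frac1{\lambda_1+\lambda_2}+\frac1\Lambda},\qquad
\lambda_3\leftarrow\Lambda,\qquad
\lambda_4\leftarrow\frac{(1+\eta)\lambda_4}{1+\phi},
$$

where $\phi=r\lambda_4/\Lambda$.

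The first three updates form an increasing homogeneous map, which is non-expansive in logarithmic distance. Substitution shows that $(3s^{-1/2},\frac32s^{1/2},s^{3/2})$ solves this recursion up to factors $1+O(s^{-2})$. These errors are summable, so $\Lambda^{(s)}\asymp s^{3/2}$ for $1\le s\le t$.

The fourth update now gives $\phi_s\le C(1+\eta)^ss^{-3/2}$. The sums of this bound over $s\le1/\eta$, over $1/\eta<s\le t/2$ and over $t/2<s\le t$ are respectively $O(1)$, $O(t^{-1/4}\log t)$ and $O(1)$. Hence $\prod_{1\le s<t}(1+\phi_s)\le C$, and

$$
\pi_4^{(t)}\asymp\frac{(1+\eta)^t}{r\,t^{3/2}}=\frac{\log t}{rt}.
$$

The duels between 4 and 5 give $P_{44}(\lambda^{(s)})\ge(1-Ct^{-3})/(1+\phi_s)$. By (2), $\partial\log\lambda_4^{(t)}/\partial a_4\ge t/(Cr)$. By (13), $\partial\log\Lambda^{(t)}/\partial a_4\le Ct/r^2$. For large $t$, we conclude that

$$
\frac{\partial\pi_4^{(t)}}{\partial a_4}\ge\frac{\log t}{Cr^2}\ge\frac{\log n}{Cn}
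$$

throughout the prior box. Integrating over $a_4$ proves the claim. ∎

## 5 Conclusion

We have quantified the convergence of imprecision in the robust PL model without assuming bounded estimates. For $p\ge3$ and $t^{p-1}\le W$, the worst-case imprecision has order $t^{p-1}/W$. Under the conditions of Theorem 2(b), normalising the strengths gives the bound $O(\log n/n)$ under any stopping time common to all priors, and this order is optimal in general for $p\ge5$.

Some questions remain open. We do not claim that the exponent $p(p-1)$ in the second bound of Theorem 1 is sharp, and we have not optimised the dependence of the constants on $p$. Theorem 2 does not cover unbalanced designs, or shapes below one for objects that rarely win.
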